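# SHARP LOGARITHMIC REGRET FOR ONLINE SELECTION UNDER AN AVERAGE-QUALITY (CVAR) CONSTRAINT WITH SMOOTH DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller meets a known number $T$ of individuals, accepts or rejects each on arrival, and must keep the average quality of those accepted at or above $C$ at all times. The best long-run acceptance rate $p$ is the tail probability at which Conditional Value-at-Risk (CVaR) equals $C$. We determine the expected shortfall from $pT$ for bounded, continuous, i.i.d. qualities with mean below $C$ and a positive Lipschitz density near the associated Value-at-Risk. For an explicit $\kappa$, it is $\frac12\kappa\log T+O(1)$ for a prophet and $\frac32\kappa\log T+O(1)$ for the best online policy. A policy that learns the distribution loses at most $2\kappa\log T+O(1)$, and no policy improves this coefficient throughout a neighborhood. We also find the coefficient, in the same sense, when the seller chooses among several unknown campaigns with positive Lipschitz densities, one of which is dominant.

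## 1 INTRODUCTION

In online selection an agent inspects random items one at a time and decides irrevocably which to keep. The leading term of the optimal value usually comes from a static problem. The costs of deciding online and of learning appear in the next term.

For knapsack-type problems with smooth distributions that term has logarithmic order; see (Lueker 1998), (Bray 2019), and (Li and Ye 2022). Its coefficient is known in some special problems, such as the selection of an increasing subsequence (Gnedin and Seksenbayev 2021). In the multi-armed bandit, the logarithmic cost of finding the best arm is given by (Lai and Robbins 1985), (Burnetas and Katehakis 1996), and (Honda and Takemura 2010).

Our starting point is the marketing example of (Hepworth, Atkinson, and Szechtman 2017). A campaign generates individuals of random quality $X$, and the seller wants customers of average quality $C$. The root $k$ of

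$$E[X\mid X>k]=C \tag{1}$$

is a Value-at-Risk, $\alpha=P(X\le k)$ is the CVaR level, and the fraction $p=1-\alpha$ can be served. That paper adapts the elimination method of (Even-Dar, Mannor, and Mansour 2006) to identify the campaign with the best $k$ or $\alpha$. We ask how many customers the seller can actually obtain.

The agent sees qualities $X_1,\dots,X_T$ in turn, and chooses $A_t\in\{0,1\}$ after seeing $X_t$. The *surplus* must satisfy

$$B_t=\sum_{i\le t}(X_i-C)A_i\ge0,\qquad t=1,\dots,T. \tag{2}$$

The *shortfall* is $R_T=pT-E\sum_tA_t$. Policies may be randomized and may depend on $T$.

The same problem arises in online multiple testing, where $1-X_t$ is a local false discovery rate (Gang, Sun, and Wang 2023). The closest work is (Ao, Chen, Simchi-Levi, and Zhu 2024). They bound the regret against the offline optimum by $O(\sqrt T)$ for general distributions and by $O(\log^2T)$ for discrete ones. For continuous distributions they also propose a heuristic based on safety buffers. Under our smoothness assumptions, we show that the optimal regret is $\kappa\log T+O(1)$. For finitely many actions that consume or replenish a resource, (Kumar and Kleinberg 2022) obtain bounded regret with known distributions and logarithmic regret with unknown ones, under nondegeneracy conditions. We use their idea of switching between actions of opposite drift in Section 3.

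Section 2 treats one campaign, and Section 3 treats the choice among several. The proofs are in the appendices.

## 2 SELECTING INDIVIDUALS FROM ONE CAMPAIGN

The qualities are independent copies of $X$. We assume:

A1. $E[X]<C$ and $P(X>C)>0$.

A2. $X$ takes values in $[0,1]$ and has a continuous distribution function.

A3. Near a root $k$ of (1), $X$ has a positive Lipschitz density $f$.

Define

$$g(y)=E[(X-C)I(X>y)],\qquad L(\mu)=E(1+\mu(X-C))^+. \tag{3}$$

The function $g$ is continuous and nondecreasing on $(-\infty,C]$, with $g(0)<0<g(C)$. By A3, $k$ is its only zero there. Since $L'(\mu)=g(C-1/\mu)$, the convex function $L$ has its minimum $p$ at $\lambda=1/(C-k)$. This is the formula of (Mafusalov and Uryasev 2018) for the buffered probability of exceedance. Our results are expressed through

$$\sigma^2=E[(X-C)^2I(X>k)],\qquad \kappa=\frac{\sigma^2}{(C-k)^3f(k)}. \tag{4}$$

The idea behind the policy is as follows. A threshold $y$ gives the surplus the drift $u=g(y)$, and a small drift costs about $\kappa u^2/(2\sigma^2)$ customers per period. Surplus left at the end is wasted, so the surplus should stay positive and finish near zero. By the logarithmic transformation (Fleming 1978), a Brownian motion is steered in this way most cheaply by giving it the drift of a Brownian excursion. This suggests the target drift

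$$\bar u_t=\frac{\sigma^2}{B_t+1}-\frac{B_t}{T-t}. \tag{5}$$

A centered random walk makes such an excursion with probability of order $T^{-3/2}$, which explains the coefficient $3/2$ below.

### 2.1 Algorithm

Write $g^{\leftarrow}(u)=\inf\{y\in[0,C]:g(y)\ge u\}$, with $\inf\emptyset=C$. Let $g_t$ be the empirical version of $g$ from the first $t$ qualities, accepted or not. Then $k_t=g_t^{\leftarrow}(0)$ is the root estimator of (Hepworth, Atkinson, and Szechtman 2017). Put $\sigma_t^2=t^{-1}\sum_{i\le t}(X_i-C)^2I(X_i>k_t)$.

**Algorithm 1** Sequential Root Adjustment Algorithm

```
Set B = 0.
for t = 0, ..., T−1 do
  Known version:    θ = g←( σ²/(B+1) − B/(T−t) )
  Plug-in version:  θ = g_t←( σ_t²/(B+1) − B/(T−t) ), or θ = C if t = 0
  Observe the next quality X
  if X > max{θ, C − B} then accept, and set B = B + X − C
end for
```

Both versions satisfy (2) on every path. The $O(\cdot)$ terms below may depend on $C$ and the distributions.

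**Theorem 1** Under A1–A3, with the distribution known, the smallest shortfall of an online policy is
$$\tfrac32\kappa\log T+O(1).$$
The known version of Algorithm 1 attains it up to $O(1)$.

**Theorem 2** Let the law $P$ of $X$ satisfy A1–A3.

(a) The plug-in version of Algorithm 1 has $R_T\le2\kappa\log T+O(1)$.

(b) For any sequence of policies, one for each $T$, and any $\varepsilon>0$, there is a law $P'$ satisfying A1–A3, with $|dP'/dP-1|\le\varepsilon$, under which
$$\limsup_{T\to\infty}R_T/\log T\ge2\kappa(P')-\varepsilon.$$

The passage to a nearby law is necessary, because a policy could guess $P$ correctly.

A *prophet* obeys (2) but sees all the qualities in advance. Let $\hat p_n$ be the minimum over $\mu\ge0$ of the empirical version of $L$ from $n$ samples. It is within $1/n$ of the fraction of samples above $k_n$, so $1-\hat p_n$ is essentially the empirical CVaR level.

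**Theorem 3** Under A1–A3, a prophet who may accept fractions of individuals has expected value exactly $\sum_{n=1}^TE[\hat p_n]$. With or without fractions, the prophet's shortfall is $\frac12\kappa\log T+O(1)$.

Hence the optimal regret against the prophet is $\kappa\log T+O(1)$, and the plug-in policy has regret at most $\frac32\kappa\log T+O(1)$. For uniform qualities and any $C\in(1/2,1)$ we have $\kappa=2/3$. The best online policy then obtains $2(1-C)T-\log T+O(1)$ customers in expectation.

## 3 SELECTING THE CAMPAIGNS

Now the agent chooses a campaign $s\in\mathscr S=\{1,\dots,S\}$ in each period, and sees an independent copy of its quality $X_s$. Constraint (2) applies to all accepted individuals together. Each campaign satisfies A1, A2, and a stronger form of A3:

A4. The density $f_s$ is positive and Lipschitz on $[0,1]$.

Define $g_s$ and $L_s$ by (3). The shortfall is now measured with

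$$p=\min_{\mu\ge0}\max_sL_s(\mu). \tag{6}$$

Each $L_s$ has negative slope on $[0,1/C]$, is strictly convex beyond, and tends to infinity. So the minimizer $\lambda$ in (6) is unique, and $k=C-1/\lambda\in(0,C)$. Put $\Delta_s=p-L_s(\lambda)\ge0$. By optimality, zero lies in the convex hull of $\{g_s(k):\Delta_s=0\}$. Two cases are of main interest.

1. The instance is *dominant* if exactly one campaign, labeled 1, has $\Delta_s=0$. Then $k$ and $p$ are its root and tail probability, and $\kappa$ denotes its constant (4).
2. The instance is *complementary* if two campaigns with $\Delta_s=0$ have drifts $g_s(k)$ of strictly opposite signs.

Every instance in which no campaign attains $p$ alone is complementary. An example is a pair of campaigns with equal CVaR levels and different roots. In such instances, committing to the campaign with the best CVaR level loses order $T$ customers.

**Theorem 4** Under A1, A2, and A4, with known distributions, the smallest shortfall is $\frac32\kappa\log T+O(1)$ in a dominant instance and $O(1)$ in a complementary one.

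For a dominant instance put $m=E(X_1-k)^+$, and define

$$U(x)=\frac{m-(x-k)^+}{1-k-m},\qquad D_s=\max_{0\le\gamma\le1}E\log(1+\gamma U(X_s)),\qquad \kappa^*=2\kappa+\sum_{s\ne1}\frac{\Delta_s}{D_s}. \tag{7}$$

Here $D_s$ is the information number of (Honda and Takemura 2010) for the reward $(X_s-k)^+$. A rival is thus judged by its expected excess over the *leader's* root.

Let $\Lambda=\lceil\log T\rceil$. For $\mathcal U\subseteq\mathscr S$, let $p_{\mathcal U}$ be (6) with the maximum restricted to $\mathcal U$, and let $\hat p_{\mathcal U}$ be its empirical version. Using threshold $\theta$ always means accepting when $X>\max\{\theta,C-B\}$.

**Algorithm 2** Sequential Campaign Elimination Algorithm

1. Draw $\lceil\sqrt\Lambda\rceil$ individuals from each campaign and reject them. Let the leader maximize $\hat p_{\{s\}}$.
2. Use the leader for $\Lambda^4$ periods. After $j$ of these draws, use threshold $g_j^{\leftarrow}(j^{-0.45})$, where $g_j$ is their empirical function (use $C$ if $j=0$). From these draws compute the empirical root $\hat k$, the sample mean $\hat m$ of $(X-\hat k)^+$, and the resulting function $\hat U$.
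3. Use each rival $s$ in turn, with threshold $\hat k$, for at most $\Lambda^2$ periods. Eliminate it as soon as $\prod_i(1+\gamma\hat U(X_{s,i}))\ge T\Lambda$ for some $\gamma\in\{0,1/\Lambda,\dots,1-1/\Lambda\}$.
4. If all rivals are eliminated, run plug-in Algorithm 1 on the leader for the remaining periods, with fresh estimates and the current surplus. Otherwise run the fallback described in Appendix E.

**Theorem 5** Consider instances satisfying A1, A2, and A4.

(a) Algorithm 2 has $R_T=O(\log^4T)$ on every instance, and $R_T\le(\kappa^*+o(1))\log T$ on every dominant instance.

(b) Suppose a sequence of policies has $R_T=O(T^a)$ for every $a>0$ and every instance. Take any dominant instance and any $\varepsilon>0$. Multiplying $f_1$ by a suitable function with values in $[1-\varepsilon,1+\varepsilon]$ gives a dominant instance on which $\limsup R_T/\log T\ge\kappa^*-\varepsilon$, with $\kappa^*$ computed for that instance.

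Three costs therefore add in $\kappa^*$: $\frac32\kappa$ for respecting the constraint online, $\frac12\kappa$ for learning the root, and $\sum_s\Delta_s/D_s$ for eliminating the rivals.

## 4 CONCLUDING REMARKS

For bounded qualities with smooth densities and a known horizon, the single constant $\kappa$ governs the shortfalls of the prophet, the informed agent, and the learner, in the ratio $1:3:4$. We have not determined the learning coefficient outside dominant instances, where Theorem 5 gives only a polylogarithmic bound. Heavy tails and several simultaneous constraints are also left open.

## 5 APPENDICES

We regard a single campaign as a dominant instance with $S=1$. In a dominant instance, $X,f,g,L$ refer to campaign 1, and $\beta=\kappa/\sigma^2=\lambda^3/f(k)$. The positive constants $c,K$ depend only on the instance and may change from line to line. Throughout, $T$ is large.

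A *rule* is a campaign $s$ together with a set $\mathcal A$ of accepted qualities. For a rule put
$$u=E[X_s-C;X_s\in\mathcal A],\qquad v=E[(X_s-C)^2;X_s\in\mathcal A],\qquad \ell=p-P(X_s\in\mathcal A)-\lambda u.$$
Since $1+\lambda(x-C)=\lambda(x-k)$,

$$\ell=\Delta_s+\lambda E\big[|X_s-k|;X_s\in\mathcal A\,\triangle\,(k,1]\big]\in[0,1+\lambda]. \tag{8}$$

Let $u_t,v_t,\ell_t$ belong to the rule chosen after $t$ arrivals, and let $\mathcal F_t$ be the history up to and including that choice. As $E[B_T]=E\sum_{t<T}u_t$,

$$R_T=E\Big[\sum_{t<T}\ell_t+\lambda B_T\Big]\ge0. \tag{9}$$

We call the expectation in (9) the *cost*, also when the initial surplus is positive.

### A. Proof of Theorem 1:

We work in any dominant instance. For later use we allow an initial surplus $B_0\le\sqrt T$ in the upper bound. Let $H(\nu)=p-L(\lambda-\nu)$, and define the *gap* of a rule as $\Gamma(\nu)=\ell+\nu u-H(\nu)$. Its properties are collected in Lemma 5.1 below.

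Fix a small $\eta>0$. Only constants written $K_\eta$ depend on it. Put
$$x_t=B_t+1/\eta,\qquad r_t=T-t,\qquad z_t=1/x_t+x_t/r_t,\qquad \tau=\min\{t:x_t>\eta r_t\}.$$
For $t<\tau$ we have $z_t\le2\eta$ and $1/r_t\le z_t^2$. Also $\eta<x_\tau/r_\tau\le2\eta$. Dropping the index $t$, define
$$V=\kappa\Big(\frac32\log r-\log x\Big)+\frac{\beta x^2}{2r},\qquad W=x^{-1/2}+x^{5/2}r^{-3/2},\qquad u^*=\frac{\sigma^2}x-\frac xr.$$
Let $\nu_t=-\beta u_t^*$, which equals $\partial V/\partial x$. Let $\Gamma_t$ be the gap at $\nu_t$ of the rule used, and set
$$G=E\sum_{t<\tau}\Gamma_t,\qquad Z=E\Big[W_\tau+\sum_{t<\tau}z_t^{5/2}\Big].$$

The surplus moves by at most 1 per period. So for $t<\tau$, Taylor's formula gives
$$E[V_{t+1}-V_t\mid\mathcal F_t]=\nu u+\frac v2\Big(\frac\kappa{x^2}+\frac\beta r\Big)-\frac{3\kappa}{2r}+\frac{\beta x^2}{2r^2}+O(z^3).$$
If $v$ is replaced by $\sigma^2$, the three terms following $\nu u$ add up to $\beta(u^*)^2/2=\nu^2/(2\beta)$. By Lemma 5.1(a),(b) and $|\nu|\le Kz$,
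$$\ell_t+E[V_{t+1}-V_t\mid\mathcal F_t]=\Gamma_t+O\big(z_t^3+z_t^2\sqrt{\Gamma_t}\big).$$
With $Q=E[\sum_{t\ge\tau}\ell_t+\lambda B_T\mid\mathcal F_\tau]$, summation yields

$$\text{cost}=V_0+G+E[Q-V_\tau]+O\Big(E\sum_{t<\tau}\big(z_t^3+z_t^2\sqrt{\Gamma_t}\big)\Big). \tag{10}$$

*Lower bound.* Let $B_0=0$ and take any policy. By Lemma 5.1, Lemma 5.2 applies with $M=0$ and $\xi_t=K(\sqrt{\Gamma_t}+z_t^2)$. Since $\xi_t^{5/2}\le K(\Gamma_t+\eta^{5/2}z_t^{5/2})$, it gives $Z\le K(1+G)$ for small $\eta$. The error term in (10) is at most $K\sqrt\eta\,(Z+G)$.

Let $q=x_\tau/r_\tau$ and $\nu=\beta q$, so that $0<\nu\le\lambda$. Because $B_T\ge0$ and all gaps are nonnegative,
$$Q\ge\nu B_\tau+r_\tau H(\nu)\ge\frac{\beta x_\tau^2}{2r_\tau}-2\beta-Kq^3r_\tau.$$
Moreover, $\frac32\kappa\log r_\tau\le\eta^3r_\tau+K_\eta$ and $\eta^3r_\tau\le q^3r_\tau\le\sqrt{2\eta}\,W_\tau$. Hence $Q-V_\tau\ge-K\sqrt\eta\,W_\tau-K_\eta$, and (10) gives

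$$R_T\ge\tfrac32\kappa\log T+(1-K\sqrt\eta)\,G-K_\eta. \tag{11}$$

A small fixed $\eta$ proves the lower bound.

*Upper bound.* Consider any policy that uses campaign 1 with thresholds $\theta_t\in[0,C]$, and let $e_t=g(\theta_t)-\bar u_t$. For $t<\tau$,
$$u-u^*=e+\big[g(\max\{\theta,C-B\})-g(\theta)\big]+\sigma^2\Big(\frac1{B+1}-\frac1x\Big)+\frac1{\eta r}.$$
The last three terms are nonnegative, and the bracket vanishes if $B\ge1$. Their sum is therefore at most $K_\eta(x^{-2}+1/r)\le K_\eta\min\{z^2,1/x\}$.

A threshold rule has $v\le\sigma^2+u^-$, and here $u^-\le\eta+|e|$. So Lemma 5.2 applies with $\xi_t=|e_t|$ and $M=K_\eta$. It gives $Z\le K_\eta(1+E\sum_{t<\tau}|e_t|^{5/2})$.

In Lemma 5.1(c) we have $|d-e|\le K_\eta z^2$, so
$$\Gamma+Kz^2\sqrt\Gamma\le\tfrac\beta2e^2+K_\eta(|e|^3+z^3).$$
Finally, $V_\tau\ge0$ and $Q\le Kr_\tau\le K_\eta W_\tau$. Thus (10) gives

$$\text{cost}\le\tfrac32\kappa\log T+\frac\beta2E\sum_{t<\tau}e_t^2+K_\eta\Big(1+E\sum_{t<\tau}|e_t|^{5/2}\Big). \tag{12}$$

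Splitting the expectation in (4) at $X=C$ shows that $\sigma^2\le(1-C)g(C)+Cg(C)=g(C)$. So $\bar u_t\in[-\eta,\sigma^2]\subseteq[g(0),g(C)]$ for $t<\tau$. The known version of Algorithm 1 therefore has $e_t=0$ for $t<\tau$, which proves the theorem.

**Lemma 5.1** Let $|\nu|$ be small and $y_\nu=C-1/(\lambda-\nu)$.

(a) $g(y_\nu)=-\nu/\beta+O(\nu^2)$ and $H(\nu)=-\nu^2/(2\beta)+O(|\nu|^3)$.

(b) Every rule has $0\le\Gamma\le K$, $|u-g(y_\nu)|\le K\sqrt\Gamma$, and $|v-\sigma^2|\le K(\sqrt\Gamma+|\nu|)$.

(c) If the rule uses campaign 1 and $\mathcal A=(y,1]$ with $y\in[0,C]$, then $\Gamma=\frac\beta2d^2+O(|d|^3+|\nu|d^2)$, where $d=g(y)-g(y_\nu)$.

**Proof of Lemma 5.1:** Part (a) follows from $y_\nu-k=-\nu/\lambda^2+O(\nu^2)$, $g'(y)=(C-y)f(y)$ near $k$, and $H'(\nu)=g(y_\nu)$.

For a rule using campaign 1, let $\mathcal D=\mathcal A\,\triangle\,(y_\nu,1]$. As in (8),

$$\Gamma=(\lambda-\nu)E\big[|X-y_\nu|;X\in\mathcal D\big]. \tag{13}$$

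Thus $P(X\in\mathcal D)\le Kh+K\Gamma/h$ for every $h>0$. So $P(X\in\mathcal D)\le K\sqrt\Gamma$, which gives (b). A rule using $s\ne1$ has $\Gamma\ge\Delta_s-K|\nu|\ge c$, and (b) is then immediate.

Part (c) is immediate if $|d|$ exceeds a small constant. Otherwise $|y-y_\nu|\le K|d|$. Then, up to factors $1+O(|\nu|+|d|)$, we have $\Gamma=\lambda f(k)(y-y_\nu)^2/2$ and $d=f(k)(y-y_\nu)/\lambda$. ∎

**Lemma 5.2** Suppose that for a constant $M\ge0$ and adapted $\xi_t\ge0$, whenever $t<\tau$,
$$-\xi_t\le u_t-u_t^*\le\xi_t+M/x_t,\qquad v_t\le\tfrac76\sigma^2+\xi_t.$$
Then, for small $\eta$, $Z\le K\big((1+M)^{5/4}+E\sum_{t<\tau}\xi_t^{5/2}\big)$.

**Proof of Lemma 5.2:** Let $q=x/r$. The conditional mean increment of $x^{-1/2}$ is
$$-\tfrac12x^{-3/2}u+\tfrac38x^{-5/2}v+O(x^{-7/2})\le-\tfrac{\sigma^2}{32}x^{-5/2}+x^{-3/2}\xi+x^{-1/2}/r.$$
That of $x^{5/2}r^{-3/2}$ is
$$\tfrac32q^{5/2}+\tfrac52q^{3/2}u+O(q^{1/2}/r)\le-q^{5/2}+\tfrac52q^{3/2}\xi+K(1+M)q^{1/2}/r.$$
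Adding these and applying Young's inequality,
$$E[W_{t+1}-W_t\mid\mathcal F_t]\le-cz^{5/2}+K\xi^{5/2}+K(1+M)^{5/4}r^{-5/4}.$$
Sum over $t<\tau$ and use $W_0\le2$. ∎

### B. Proof of Theorem 2:

(a) Fix $\eta$ as in (12) and absorb it into $K$. Let $\omega_t=t^{-1/2}\log t$ and $w(y)=E[(X-C)^2;X>y]$, with empirical version $w_t$. Let $\mathcal G_t$ be the event that, for all $y\in[0,C]$,
$$|g_t(y)-g(y)|\le\omega_t,\qquad |w_t(y)-w(y)|\le\omega_t,\qquad |g_t(y)-g(y)-g_t(k)|\le\omega_t\sqrt{|g(y)|}+\omega_t^2.$$
Then $P(\mathcal G_t^c)\le Kt^{-3}$. To see this, note that the summands of $g_t(y)-g_t(k)$ have variance at most $|g(y)|$. Apply Bernstein's inequality on a grid of $O(t)$ points whose cells have probability at most $1/t$, and extend to all $y$ by monotonicity.

The jumps of $g_t$ are almost surely at most $1/t$. So for $u\in[g(0),g(C)]$, any $\hat u$, and $\theta=g_t^{\leftarrow}(\hat u)$,

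$$|g(\theta)-u|\le|g_t(\theta)-g(\theta)|+|\hat u-u|+1/t. \tag{14}$$

The restriction on $u$ covers the boundary cases $\theta=0$ and $\theta=C$.

Work on $\mathcal G_t$ with $3\le t<\tau$. By (14), $|g(k_t)|\le2\omega_t$. Since $|w(y)-\sigma^2|\le|g(y)|$, we get $|\sigma_t^2-\sigma^2|\le3\omega_t$. The plug-in target is thus within $K\omega_tz_t$ of $\bar u_t$.

Now (14) gives $|e_t|\le K\omega_t$, and so $|g(\theta_t)|\le K(z_t+\omega_t)$. Using (14) again, with the third bound in $\mathcal G_t$,
$$|e_t|\le|g_t(k)|+K\omega_t\sqrt{z_t+\omega_t},\qquad\text{hence}\qquad e_t^2\le g_t(k)^2+K\big(\omega_t^{5/2}+z_t^{5/2}\big).$$
Off $\mathcal G_t$ we have $|e_t|\le K$. Therefore $E\sum_{t<\tau}|e_t|^{5/2}\le K$ and $Z\le K$. Since $E[g_t(k)^2]=\sigma^2/t$, (12) bounds the cost by $2\kappa\log T+K$, for any $B_0\le\sqrt T$.

(b) We again allow any dominant instance. The idea is that a rule with a small gap yields a good estimator of the distribution.

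Let $\chi(x)=(x-C)I(x>k)$. Choose a Lipschitz $\varphi$ with $E\varphi(X)=0$, $E\varphi(X)^2=1$, and $E[\varphi(X)\chi(X)]\ge(1-\varepsilon)\sigma$. Give campaign 1 the law $(1+\vartheta\varphi)\,dP$, where $|\vartheta|\le\vartheta_0$. Below we take first $h$, then $\eta$ and $\vartheta_0$, sufficiently small.

These instances are dominant and satisfy the assumptions. The constants of Appendix A can be chosen uniformly in $\vartheta$, since they depend only on bounds for $\lambda,\sigma,\Delta_s$ and for the density and its Lipschitz constant near $k$.

By the implicit function theorem, the root is continuously differentiable in $\vartheta$, with derivative $-\lambda E[\varphi\chi]/f(k)$ at zero. Both $\kappa$ and $\beta$ are Lipschitz in $\vartheta$. So, for a given history with $t<\tau$, $\nu_t$ is $O(\eta)$-Lipschitz in $\vartheta$. It follows that the threshold $y_{\nu_t}$ is a continuous monotone function $\psi_t(\vartheta)$, with values in $[k-h,k+h]$ and absolute slope at least $(1-2\varepsilon)\lambda\sigma/f(k)$.

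Suppose the rule uses campaign 1 and the set $\mathcal A$. Put
$$\hat\theta=k+h-\mathrm{Leb}(\mathcal A\cap[k-h,k+h]).$$
Within this interval, $\mathcal A\,\triangle\,(\psi_t(\vartheta),1]$ has length at least $|\hat\theta-\psi_t(\vartheta)|$ on one side of $\psi_t(\vartheta)$. By (13),
$$\Gamma_t\ge(1-\varepsilon)\lambda f(k)\big(\hat\theta-\psi_t(\vartheta)\big)^2/2.$$
Let $\tilde\vartheta_t$ minimize $|\hat\theta-\psi_t(\cdot)|$ over $[-\vartheta_0,\vartheta_0]$. If the rule uses another campaign, put $\tilde\vartheta_t=0$. In both cases, with $s_t$ the campaign used and $\Delta_{s_t}$ evaluated at $\vartheta$,

$$\Gamma_t\ge(1-5\varepsilon)\frac\kappa2(\tilde\vartheta_t-\vartheta)^2+(1-\varepsilon)\Delta_{s_t}. \tag{15}$$

This holds for all $t<T_1=\lfloor\eta T/4\rfloor$, because $B_t\le t$ forces $\tau\ge T_1$.

The statistic $\tilde\vartheta_t$ uses at most $t$ draws from campaign 1. Our family is smooth and identifiable, with Fisher information $I_\vartheta\in(0,1+\varepsilon]$. Give $\vartheta$ the uniform prior. By the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1), the total variation distance between the posterior after $t$ draws and a normal law of variance $1/(tI_\vartheta)$ tends to zero in probability. Hence, for a large fixed $M$ and all large $t$, every estimator has Bayes risk at least $1-2\varepsilon$ for the loss $\min\{M,t(\tilde\vartheta-\vartheta)^2\}$.

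The functions
$$F_T(\vartheta)=\frac1{\log T}\sum_{1\le t<T_1}\frac1tE_\vartheta\min\{M,t(\tilde\vartheta_t-\vartheta)^2\}$$
are uniformly bounded, and their prior means have lower limit at least $1-2\varepsilon$. By the reverse Fatou lemma, some fixed $\vartheta$ has $\limsup F_T(\vartheta)\ge1-2\varepsilon$.

Let $n_s$ count the uses of campaign $s$ in the first $T_1$ periods. For this $\vartheta$ and infinitely many $T$, (11) and (15) give

$$R_T\ge(2-K\varepsilon)\kappa\log T+(1-2\varepsilon)\sum_{s\ne1}\Delta_sE[n_s]. \tag{16}$$

Here $K$ is absolute, and all quantities refer to the perturbed instance. Taking $S=1$ and reducing $\varepsilon$ proves (b).

### C. Proof of Theorem 3:

By linear programming duality, the fractional prophet obtains
$$\min_{\mu_1\ge\dots\ge\mu_T\ge0}\ \sum_t(1+\mu_t(X_t-C))^+.$$
For $w>0$ let $Y_n(w)=\sum_{t\le n}(X_t-C)I(X_t>C-1/w)$. The dual objective equals $T+\int_0^\infty Y_{n(w)}(w)\,dw$, where $n(w)=\#\{t:\mu_t>w\}$.

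Each summand of $Y_n(w)$ is nondecreasing in $w$ and eventually nonnegative. So the smallest minimizer $n^*(w)$ of $Y_n(w)$ over $0\le n\le T$ is nonincreasing and eventually zero. The choice $\mu_t=\sup\{w:n^*(w)\ge t\}$, with $\sup\emptyset=0$, is therefore optimal. Its value is
$$T+\int_0^\infty\min_{0\le n\le T}Y_n(w)\,dw.$$
For a random walk with integrable steps, $E\min_{0\le n\le T}Y_n=-\sum_{n=1}^TE[Y_n^-]/n$ (Kac 1954). Also $\hat p_n=1-n^{-1}\int_0^\infty Y_n(w)^-dw$. Together these prove the identity.

*Expansion.* We have
$$p-E\hat p_n=\int_0^\infty\big(E[Y_n(w)^-]/n-L'(w)^-\big)\,dw.$$
Let $w_\pm=\lambda\pm n^{-2/5}$. Since $\hat p_n\ge0$, the range $w>w_+$ contributes at most $P(Y_n(w_+)<0)$. The range $w<w_-$ contributes at most $\lambda P(Y_n(w_-)>0)$. Both are $O(e^{-cn^{1/5}})$ by Hoeffding's inequality.

Between $w_-$ and $w_+$, the steps have mean $(w-\lambda)/\beta+O(n^{-4/5})$ and standard deviation $\sigma+O(n^{-2/5})$. An average of $n$ i.i.d. variables with variance $b^2$ and third absolute central moment $\rho$ is within Wasserstein distance $\rho/(b^2n)$ of the matching normal law (Chen, Goldstein, and Shao 2011). Put $J(a,b)=E(a+b\mathcal N)^--a^-$, with $\mathcal N$ standard normal. This function is Lipschitz, so the integrand is
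$$J\big((w-\lambda)/\beta,\ \sigma/\sqrt n\big)+O(n^{-4/5}).$$
Since $\int J(a,b)\,da=b^2/2$ and the normal tails are negligible, $p-E\hat p_n=\kappa/(2n)+O(n^{-6/5})$. The leading term is the usual bias of a sample average approximation (Shapiro, Dentcheva, and Ruszczyński 2009). Summing over $n$ gives the fractional shortfall.

*Rounding.* By complementary slackness, a fractionally accepted individual has $C-X_t=1/\mu_t$. Reject those with $\mu_t>2\lambda$. There are at most $n^*(2\lambda)$ of them. As the walk $Y_n(2\lambda)$ has positive drift, $E[n^*(2\lambda)]\le\sum_nnP(Y_n(2\lambda)\le0)\le K$.

In order of arrival, the other fractional individuals have fractions $a_j$ and nondecreasing deficits $c_j=C-X\in[1/(2\lambda),1]$. Set $b_0=0$ and
$$A_j=I(b_{j-1}+c_ja_j\ge c_j),\qquad b_j=b_{j-1}+c_j(a_j-A_j).$$
By induction $0\le b_j<c_j$, so the rounded solution satisfies (2). Summation by parts gives $\sum_j(a_j-A_j)=\sum_j(b_j-b_{j-1})/c_j\le1/c_1\le2\lambda$. Rounding thus loses $O(1)$ in expectation.

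### D. Proof of Theorem 4:

The dominant case was proved in Appendix A. In a complementary instance take campaigns $+$ and $-$ with $\Delta_\pm=0$, $g_+(k)\ge2c$, and $g_-(k)\le-2c$. Use threshold $k$, with campaign $+$ when $B_t\le1+c(T-t)$ and campaign $-$ otherwise. By (8), $\ell_t=0$ whenever $B_t\ge1$.

Generate a quality from both campaigns in every period, and let $Y_{\pm,t}=(X_{\pm,t}-C)I(X_{\pm,t}>k)$. Choose $a>0$ with $\rho=Ee^{-aY_{+,t}}<1$. While campaign $+$ is used, the increments of the surplus are at least $Y_{+,t}$. Just after any use of campaign $-$ before time $t$, the surplus exceeds $c(T-t)$. A union bound over the last such use, if any, gives
$$P(B_t<1)\le e^a\rho^t+e^{a(1-c(T-t))}/(1-\rho).$$
The sum over $t$ is bounded.

Considering the last use of campaign $+$ gives $B_T\le2+c+\max_{j\ge0}\sum_{t>T-j}(Y_{-,t}+c)$. This has bounded mean, because the summands are bounded with negative mean. By (9), $R_T=O(1)$.

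### E. Proof of Theorem 5:

In a dominant instance, $EU(X_s)>0$ for $s\ne1$. By A4, $E[U(X_s)/(1+\gamma U(X_s))]\to-\infty$ as $\gamma\uparrow1$. So $D_s>0$, the maximizer $\gamma_s$ in (7) lies in $(0,1)$, and

$$E\frac{U(X_s)}{1+\gamma_sU(X_s)}=0,\qquad E\frac1{1+\gamma_sU(X_s)}=1. \tag{17}$$

(a) If the empirical distribution functions are uniformly within a small $\omega$ of the true ones, the empirical $L_s(\mu)$ are within $\mu\omega$. Since $L_s(\mu)\ge\mu g_s(C)$, all minimizers lie in a bounded interval, and $|\hat p_{\mathcal U}-p_{\mathcal U}|\le K\omega$. We control $\omega$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

*The fallback.* Draw and reject $\Lambda^2$ fresh individuals from each campaign. If $\hat p_{\mathscr S}\le\max_s\hat p_{\{s\}}+\Lambda^{-1/4}$, run plug-in Algorithm 1 on the maximizing campaign.

Otherwise choose the pair $\mathcal U$ with largest $\hat p_{\mathcal U}$. In each later period use threshold $C-1/\hat\mu$, where $\hat\mu$ is a minimizer defining $\hat p_{\mathcal U}$, computed from all fallback draws so far. Label as $+$ the member with the larger empirical $g$ at the first such threshold, and the other as $-$. Prescribe $+$ if $B\le\Lambda^2$ and $-$ otherwise. Use the prescribed member with probability $1-1/\Lambda$, and the other with probability $1/\Lambda$.

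We claim that from a surplus $O(\Lambda^4)$ the fallback costs $O(\Lambda^4)$. Events of probability $O(1/T)$ contribute $O(1)$ and are ignored. So we may assume that, for all $n\le T$, each empirical distribution function from $n$ draws is within $\sqrt{\Lambda/n}$ of the true one.

If some campaign has $p_{\{s\}}=p$, the first branch is taken with such a campaign. Its root is $k$, and Appendix B bounds the remaining cost by $O(\Lambda)$.

Otherwise the instance is complementary, and the second branch is taken with a pair having $p_{\mathcal U}=p$. Neither member attains $p$ alone, so both have $\Delta_s=0$ and their slopes at $\lambda$ have strictly opposite signs. Thus $\max_{s\in\mathcal U}L_s(\mu)\ge p+c|\mu-\lambda|$. It follows that $|\hat\mu-\lambda|\le K\sqrt{\Lambda/n}$, where $n$ is the smaller sample size. By Chernoff's bound, $n\ge\max\{\Lambda^2,j/(2\Lambda)\}$ after $j$ periods. By (8), a period with $B\ge1$ costs at most $K\Lambda/n$, for a total of $O(\Lambda^3)$.

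Averaged over the choice of member, the drift is at least $c$ when $B\le\Lambda^2$, and at most $-c$ otherwise. By Azuma's inequality, the martingale part of $B$ changes by at most $K\sqrt{j\Lambda}$ over every interval of $j$ periods. Hence $B\ge1$ after the first $O(\Lambda)$ periods, and $B_T=O(\Lambda^4)$. This proves the claim.

*Any instance.* Steps 1–3 last $O(\Lambda^4)$ periods. Suppose the leader does not attain $p$ alone. By (6), some rival has a strictly larger expected excess over the leader's root than the leader does. With probability $1-O(1/T)$, this rival has $E\hat U(X_s)<0$ given Step 2. Its $\Lambda$ products are then nonnegative supermartingales, so it is eliminated with probability at most $1/T$. Committing to such a leader therefore contributes $O(1)$ to the cost. Every other continuation costs $O(\Lambda^4)$, which proves the first bound.

*A dominant instance.* Step 1 costs $O(\sqrt\Lambda)$ and picks campaign 1 with probability $1-O(e^{-c\sqrt\Lambda})$. Suppose it does.

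In Step 2, for large $j$ and on $\mathcal G_j$, (14) gives $g(\theta_j)\in[\frac12j^{-0.45},2j^{-0.45}]$. Azuma's inequality on periods $j/2$ to $j$ shows that the surplus after $j$ periods is at least $cj^{0.55}$ with probability $1-O(j^{-2})$. By Lemma 5.1(c), Step 2 costs $O(\sum_{j\le\Lambda^4}j^{-0.9})=o(\Lambda)$. With probability $1-O(\Lambda^{-8})$, it ends with a surplus above $S\Lambda^2$ and with $\hat k,\hat m$ within $1/\Lambda$ of $k,m$.

On that event the constraint never binds in Step 3, and each use of $s$ costs $\Delta_s+o(1)$. At the grid point nearest $\gamma_s$, the logarithms of the factors are bounded and have mean $D_s+o(1)$. By Wald's identity, the expected number of uses is at most $(1+o(1))\Lambda/D_s$. By Hoeffding's inequality, $s$ survives with probability at most $e^{-c\Lambda^2}$.

Step 4 then costs at most $2\kappa\log T+O(1)$. The exceptional events have probability $O(\Lambda^{-8})$, so they contribute $O(1)$ by the analysis for general instances. This proves (a).

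(b) Take the perturbed instance in (16). It suffices to show that $\liminf E[n_s]/\log T\ge1/D_s$ for each $s\ne1$. For small $a>0$, replace $f_s$ by
$$\tilde f_s=f_s\,\frac{1-aU}{1+\gamma_sU}.$$
By (17), this is a positive Lipschitz density. Under it, $E(X_s-k)^+$ exceeds $m$ and tends to $m$ as $a\downarrow0$. Assumption A1 holds for small $a$, because $k+m=k+p(C-k)<C$. Also $\mathrm{KL}(f_s,\tilde f_s)\to D_s$ as $a\downarrow0$.

Mark the quantities of the new instance with a tilde. We have $\tilde p>p$, since $\tilde L_s(\lambda)>p$ and $L_1>p$ away from $\lambda$. By Lemma 5.1(b), a rule using campaign 1 satisfies
$$\tilde\ell=\ell+\tilde p-p-(\tilde\lambda-\lambda)u\ge\tilde p-p-K\sqrt\ell.$$
Any other rule has $\ell\ge\min_{s'\ne1}\Delta_{s'}$. Thus $\ell+\tilde\ell\ge2c$ for every rule.

Let $\mathcal E=\{\sum_{t<T_1}\ell_t\le cT_1\}$. By (9) and Markov's inequality,
$$P(\mathcal E^c)+\tilde P(\mathcal E)\le\frac{R_T+\tilde R_T}{cT_1}\le T^{-1+o(1)}.$$
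The Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1) bound the left side below by $\frac12\exp(-E[n_s]\,\mathrm{KL}(f_s,\tilde f_s))$. Letting $T\to\infty$ and then $a\downarrow0$ completes the proof.

## REFERENCES

Ao, R., H. Chen, D. Simchi-Levi, and F. Zhu. 2024. "Online Resource Allocation with Average Budget Constraints". *arXiv:2402.11425*.

Bray, R. L. 2019. "Logarithmic Regret in Multisecretary and Online Linear Programs with Continuous Valuations". *arXiv:1912.08917*.

Burnetas, A. N., and M. N. Katehakis. 1996. "Optimal Adaptive Policies for Sequential Allocation Problems". *Advances in Applied Mathematics* 17:122–142.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao. 2011. *Normal Approximation by Stein's Method*. Springer.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

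Fleming, W. H. 1978. "Exit Probabilities and Optimal Stochastic Control". *Applied Mathematics and Optimization* 4:329–346.

Gang, B., W. Sun, and W. Wang. 2023. "Structure-Adaptive Sequential Testing for Online False Discovery Rate Control". *Journal of the American Statistical Association* 118:732–745.

Gnedin, A., and A. Seksenbayev. 2021. "Asymptotics and Renewal Approximation in the Online Selection of Increasing Subsequence". *Bernoulli* 27:1851–1878.

Hepworth, A. J., M. P. Atkinson, and R. Szechtman. 2017. "A Sequential Elimination Approach to Value-at-Risk and Conditional Value-at-Risk Selection". *Proceedings of the 2017 Winter Simulation Conference*.

Honda, J., and A. Takemura. 2010. "An Asymptotically Optimal Bandit Algorithm for Bounded Support Models". *Proceedings of the 23rd Conference on Learning Theory*:67–79.

Kac, M. 1954. "Toeplitz Matrices, Translation Kernels and a Related Problem in Probability Theory". *Duke Mathematical Journal* 21:501–509.

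Kumar, R., and R. Kleinberg. 2022. "Non-monotonic Resource Utilization in the Bandits with Knapsacks Problem". *Advances in Neural Information Processing Systems* 35.

Lai, T. L., and H. Robbins. 1985. "Asymptotically Efficient Adaptive Allocation Rules". *Advances in Applied Mathematics* 6:4–22.

Lattimore, T., and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, X., and Y. Ye. 2022. "Online Linear Programming: Dual Convergence, New Algorithms, and Regret Bounds". *Operations Research* 70:2948–2966.

Lueker, G. S. 1998. "Average-Case Analysis of Off-Line and On-Line Knapsack Problems". *Journal of Algorithms* 29:277–305.

Mafusalov, A., and S. Uryasev. 2018. "Buffered Probability of Exceedance: Mathematical Properties and Optimization". *SIAM Journal on Optimization* 28:1077–1103.

Shapiro, A., D. Dentcheva, and A. Ruszczyński. 2009. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM.

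van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.
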